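\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square,comma,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\T}{\top}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\caH}{\mathcal{H}}
\newcommand{\caX}{\mathcal{X}}
\newcommand{\caO}{\mathcal{O}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ang}[1]{\langle #1\rangle}
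\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}

\title{Leave-one-out tuning of kernel ridge regression can be inconsistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leave-one-out cross-validation is a default way to choose the ridge parameter, and it is known to be asymptotically optimal in several standard models. We show that it is not consistent in general. In every dimension there is a fixed smooth kernel, whose reproducing kernel Hilbert space is dense in $L^2$, for which it fails under every input density bounded above and below, every bounded regression function and Gaussian noise. With probability tending to one, the minimal leave-one-out error is nearly zero, while the selected estimator has generalization error $\Omega(n/\log^4 n)$. The error is large at almost all inputs, so clipping does not help. We also give a label-free lower limit on the ridge parameter that prevents the failure for all kernels and distributions. The variance threshold that defines this limit is sharp up to logarithmic factors.
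\end{abstract}

\section{Introduction}

Leave-one-out cross-validation \citep{allen,stone} is especially attractive for ridge regression. Each of its fits uses all observations but one, it needs no estimate of the noise level, and it has a closed form that can be optimized over the entire regularization path. The guarantees for kernel ridge regression, however, mostly concern parameters that are fixed in advance or chosen on a separate validation set \citep{steinwart,caponnetto}. To our knowledge, it has not been decided whether the leave-one-out choice is consistent whenever such a choice is.

Given i.i.d.\ observations $(x_1,y_1),\dots,(x_n,y_n)$ and a reproducing kernel Hilbert space (RKHS) $\caH$, kernel ridge regression returns
\begin{equation}\label{eq:krr}
\hat f_\lambda=\argmin_{f\in\caH}\Big[\sum_{i=1}^n\{y_i-f(x_i)\}^2+\lambda\norm{f}_{\caH}^2\Big].
\end{equation}
Write $\hat f_\lambda^{-i}$ for the same estimator computed without the $i$th observation. The leave-one-out rule minimizes
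\begin{equation}\label{eq:cv}
\CV(\lambda)=\frac1n\sum_{i=1}^n r_i(\lambda)^2,\qquad r_i(\lambda)=y_i-\hat f^{-i}_\lambda(x_i).
\end{equation}

The existing theory is largely favourable. For fixed designs, \citet{li1986} and \citet{andrews} gave conditions under which generalized and ordinary cross-validation are asymptotically optimal. For linear models whose dimension is proportional to $n$, \citet{hastie} proved that leave-one-out tuning attains the optimal risk. \citet{patil} extended this to general well-conditioned covariances and to ranges of $\lambda$ that contain zero. For generalized cross-validation, \citet{shinkyu} allowed mild misspecification, and \citet{misiakiewicz} treated kernels whose eigenfunctions satisfy concentration conditions, again down to $\lambda=0$.

The known warnings are much weaker than inconsistency. \citet{golub} observed that \eqref{eq:cv} carries no information about $\lambda$ for a fixed diagonal design. \citet{stephenson} showed that it can have several local minima, and \citet{cawley} showed experimentally that optimizing it can overfit in finite samples. Rigorous failures of cross-validation are also known for learning algorithms designed to be unstable \citep{kearns,lecue}.

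We answer the question in the negative. We construct one kernel, independent of $n$ and of the data distribution, for which the minimizer $\hat\lambda$ of \eqref{eq:cv} satisfies
\begin{equation*}
\CV(\hat\lambda)=O_P\Big(\frac{\log n}{n}\Big)
\qquad\text{and}\qquad
P\Big(\norm{\hat f_{\hat\lambda}-f^*}_{L^2}^2\ge\frac{n}{2\log^4n}\Big)\to1,
\end{equation*}
where $f^*$ is the regression function. With the same kernel, the choice $\lambda=n^{3/4}$ is consistent for every $f^*\in L^2$. We then show that restricting $\lambda$ to a half-line computed from the inputs restores consistency in measure for every bounded kernel with a dense RKHS. This half-line may contain $\lambda=0$.

We write $[n]=\{1,\dots,n\}$, $\delta_i$ for the $i$th coordinate vector, and $f[S]=(f(x_i))_{i\in S}$. The norm $\norm{\cdot}$ is the Euclidean or operator norm, and $\norm{\cdot}_F$ is the Frobenius norm. The symbols $O_P$ and $o_P$ have their usual meaning, and all selection rules are assumed measurable.

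\section{Preliminaries}

\subsection{Kernel ridge regression}

Let $k$ be a measurable positive semi-definite kernel on $\caX$ with a separable RKHS $\caH$. The observations have law $\rho$, with input marginal $\mu$ and regression function $f^*(x)=E(y\mid x)$. Put $L^2=L^2(\mu)$ and $Y=(y_1,\dots,y_n)^\T$.

For $S\subseteq[n]$, let $K_S=(k(x_i,x_j))_{i,j\in S}$. The estimator \eqref{eq:krr} computed from the observations in $S$ is
\begin{equation}\label{eq:weights}
\hat f^S_\lambda(x)=w^S_\lambda(x)^\T Y,\qquad
w^S_\lambda(x)=(K_S+\lambda)^{-1}\big(k(x_i,x)\big)_{i\in S},
\end{equation}
where the weight vector is padded with zeros outside $S$. The vector $(k(x_i,x))_{i\in S}$ lies in the range of $K_S$, so the weights have a limit as $\lambda\downarrow0$. This limit defines the case $\lambda=0$. We omit the superscript when $S=[n]$.

The leave-one-out weights $W_i(\lambda)=w_\lambda^{[n]\setminus\{i\}}(x_i)$ form the rows of a matrix $W(\lambda)$ with zero diagonal, and $r_i(\lambda)=\{\delta_i-W_i(\lambda)\}^\T Y$.

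\subsection{The instability index}

Under noise of unit variance, $\norm{W_i(\lambda)}^2$ is the variance of the $i$th leave-one-out prediction given the inputs. What will matter is how it compares with $n$.

\begin{definition}
The instability index and the safe set are
\begin{equation}\label{eq:index}
\iota(\lambda)=\frac1n\sum_{i=1}^n\min\Big\{1,\frac{\norm{W_i(\lambda)}^2}{n}\Big\},
\qquad
\Lambda_n=\{\lambda\ge0:\iota(\lambda)\le(\log n)^{-3}\}.
\end{equation}
\end{definition}

Neither depends on the labels. Since $(K_S+\lambda)^{-2}$ decreases with $\lambda$ in the positive semi-definite order, $\norm{w_\lambda^S(x)}$ is non-increasing in $\lambda$. This is the variance monotonicity used by \citet{lizhanglin}. Hence $\Lambda_n$ is a closed half-line. The next two examples show that it is large.

\begin{example}[Bounded kernels]\label{ex:bounded}
If $k(x,x)\le\kappa^2$, then $\norm{w^S_\lambda(x)}\le\kappa\norm{(K_S+\lambda)^{-1}K_S^{1/2}}\le\kappa/(2\sqrt\lambda)$. So $\Lambda_n$ contains every $\lambda\ge\kappa^2(\log n)^3/(4n)$.
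\end{example}

\begin{example}[Parameters of moderate risk]
If $\mathrm{var}(y\mid x)\ge\sigma^2>0$, then $\sigma^2E\norm{W_1(\lambda)}^2\le E\norm{\hat f^{-1}_\lambda-f^*}_{L^2}^2$. By Markov's inequality, any deterministic sequence $\lambda_n\ge0$ for which the right-hand side is $o(n/\log^3n)$ lies in $\Lambda_n$ with probability tending to one.
\end{example}

\section{Theoretical Results}

\subsection{Main theorems}

The negative result holds for all distributions that satisfy two conditions.

\begin{assumption}[Inputs]\label{as:inputs}
$\caX=[0,1]^d$, and $\mu$ has a Lebesgue density that lies between two positive constants.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
There is $\nu>0$ such that, for $\mu$-a.e.\ $x$, the conditional law of $y$ has a density bounded by $1/\nu$, has second moment at most $1/\nu$, and gives probability at least $\nu$ to each of $(-\infty,-\nu)$ and $(\nu,\infty)$.
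\end{assumption}

Assumption~\ref{as:noise} holds whenever $y=f^*(x)+\xi$ with $f^*$ bounded and $\xi\sim N(0,\sigma^2)$ independent of $x$, for any $\sigma>0$. Since the infimum of \eqref{eq:cv} need not be attained, we let $\hat\lambda\ge0$ be any choice with
\begin{equation*}
\CV(\hat\lambda)\le\inf_{\lambda\ge0}\CV(\lambda)+1/n.
\end{equation*}

\begin{theorem}\label{thm:main}
For every $d\ge1$ there is a $C^\infty$ kernel on $[0,1]^d$, whose RKHS is dense in $L^2([0,1]^d)$, with the following property. For every $\rho$ satisfying Assumptions~\ref{as:inputs} and~\ref{as:noise}, we have $\CV(\hat\lambda)=O_P(n^{-1}\log n)$ and
\begin{equation*}
\mu\Big\{x:\abs{\hat f_{\hat\lambda}(x)-f^*(x)}>\frac{\sqrt n}{\log^2n}\Big\}\to1
\quad\text{in probability.}
\end{equation*}
\end{theorem}

\begin{remark}
The failure occurs along the full sequence of sample sizes, and even when $f^*=0$. If the selected estimator is clipped to $[-b,b]$ with $b>\norm{f^*}_\infty$, its squared $L^2$ error is still at least $(b-\norm{f^*}_\infty)^2-o_P(1)$.
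\end{remark}

The second theorem shows that nothing of this kind happens inside $\Lambda_n$. Let $\hat F_\lambda$ be the empirical distribution function of $r_1(\lambda),\dots,r_n(\lambda)$. Let $F_\lambda$ be the distribution function, given the sample, of $y-\hat f_\lambda(x)$ for a fresh pair $(x,y)\sim\rho$. We compare them in the L\'evy distance
\begin{equation*}
d_L(F,G)=\inf\{\ep>0:F(t-\ep)-\ep\le G(t)\le F(t+\ep)+\ep\text{ for all }t\}.
\end{equation*}

\begin{theorem}\label{thm:safe}
Fix $B,\gamma>0$. Uniformly over all input spaces, kernels, distributions $\rho$ and data-dependent choices $\tilde\lambda\ge0$,
\begin{equation*}
P\big\{\tilde\lambda\in\Lambda_n,\ \CV(\tilde\lambda)\le B,\ d_L(F_{\tilde\lambda},\hat F_{\tilde\lambda})>\gamma\big\}\to0.
\end{equation*}
\end{theorem}

\begin{corollary}\label{cor:repair}
Suppose that $k$ is bounded, $\caH$ is dense in $L^2$, and $E(y^2)<\infty$. Let $\tilde\lambda\in\Lambda_n$ minimize $\CV$ over $\Lambda_n$ up to $1/n$. Then
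\begin{equation*}
\int\min\{1,(\hat f_{\tilde\lambda}-f^*)^2\}\dd\mu\to0\quad\text{in probability.}
\end{equation*}
In particular, if $\abs{f^*}\le b$, the estimator clipped to $[-b,b]$ is consistent in $L^2$.
\end{corollary}

\subsection{Discussion}

The random-design guarantees in \citep{hastie,patil,misiakiewicz} assume independence or concentration of the features. Theorem~\ref{thm:main} shows that leave-one-out tuning does need some such restriction. A fixed dimension, uniform inputs, Gaussian noise and a smooth well-specified kernel are not enough. The theorem also qualifies the optimization question studied by \citet{stephenson}: for our kernel, the global minimum of $\CV$ is one that should be avoided.

It is already known that fitting noise with about $n$ features gives a large $L^2$ error \citep{holzmuller,ghosh}, and Lemma~\ref{lem:near} is a pointwise statement of this type. Ordinarily the leave-one-out error is then large too, so the fit is rejected. The new phenomenon is that one scalar parameter can cancel all but $O_P(\log n)$ of the $n$ residuals at once.

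Theorem~\ref{thm:safe} is closest to the analyses of leave-one-out residuals under algorithmic stability \citep{bousquet,steinberger,amann,liang}; see \citet{lei} for a survey. Our proof borrows from \citet{liang} the device of treating a small deleted block as a validation set. Those works assume stability of the algorithm. Here the condition is checked on the observed inputs, and the conclusion covers any data-dependent $\lambda$. The uniform stability bound of \citep{bousquet} is of order $1/\lambda$ at best in our normalization, whereas Example~\ref{ex:bounded} reaches $\lambda$ of order $(\log n)^3/n$. Proposition~\ref{prop:linear} shows that the scale $n$ in \eqref{eq:index} is sharp up to logarithms.

The kernel of Theorem~\ref{thm:main} is specially constructed, and its feature scales decay very fast. We do not claim that the failure occurs for the Gaussian or Mat\'ern kernels, or for a coarse grid of parameters.

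\subsection{Proof sketch}

Suppose that $p$ of the inputs, which we call common, are described by $p-1$ features so large that the ridge does not affect them. Let $u\in\R^p$ be orthogonal to these features. After one common point is deleted, the others are interpolated exactly, and its residual is $u^\T Y_{\caO}/u_i$, where $Y_\caO$ collects the common labels. All $p$ residuals are therefore multiples of a single number.

Now add a rare input, with label $v$, at which the large features vanish. Add also one small feature that does not vanish there. As $\lambda$ decreases, the small feature fits a fraction $\tau\in(0,1)$ of $v$, and this fraction is the same whichever common point is deleted. The small feature also acts on the common points, so their residuals become
\begin{equation*}
r_i=\frac{u^\T Y_\caO-\tau cv}{u_i}
\end{equation*}
for a constant $c$ determined by the inputs. If $\abs{c}$ is large and $v$ has the right sign, one value of $\tau$ makes all of them vanish.

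Our kernel has features on widely separated scales, arranged so that this situation arises at every large $n$ with about $\log n$ rare inputs. Each gives a fresh chance of the right sign. The selected fit then nearly interpolates the data within a space of dimension $n+O_P(\log n)$, and an exchangeability argument shows that any such fit is large at almost all inputs. The details are in Appendix~\ref{app:proofs}.

\section{Application to linear regression and prediction intervals}\label{sec:app}

If the distribution may depend on $n$, the same mechanism works for ordinary ridge regression with a polynomial condition number. Take $k(x,x')=x^\T x'$ on $\R^{n-1}$ and $\eta=n^{-17}$; we have not optimized the exponent. With independent standard Gaussian variables $g_j$, let
\begin{equation}\label{eq:linear}
x=\begin{cases}(g_1,\dots,g_{n-2},\eta g_{n-1})&\text{with probability }1-1/n,\\
(0,\dots,0,\eta)&\text{with probability }1/n,\end{cases}
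\end{equation}
and let $y\sim N(0,1)$ be independent of $x$.

\begin{proposition}\label{prop:linear}
In the model \eqref{eq:linear}, there are absolute constants $c_0,C>0$ such that, for all large $n$, with probability at least $c_0$,
\begin{equation*}
\CV(\hat\lambda)\le C/n\qquad\text{and}\qquad\norm{\hat f_{\hat\lambda}-f^*}_{L^2}^2\ge n/(2\log^4n).
\end{equation*}
Moreover, Theorem~\ref{thm:safe} becomes false if $\norm{W_i}^2/n$ is replaced by $\norm{W_i}^2/(n\log^7n)$ in \eqref{eq:index}.
\end{proposition}

Leave-one-out residuals are also used to quantify uncertainty. For $\alpha\in(0,1)$, the jackknife prediction interval is $\hat f_\lambda(x)\pm\hat q_\lambda$, where $\hat q_\lambda$ is the empirical $(1-\alpha)$-quantile of the $\abs{r_i(\lambda)}$. \citet{barber} showed that it can undercover for unstable algorithms. Our results describe what happens when the same residuals were first used for tuning.

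\begin{corollary}\label{cor:jack}
In the setting of Theorem~\ref{thm:main}, the coverage of the jackknife interval at $\hat\lambda$, conditional on the sample, tends to $0$ in probability. In the setting of Corollary~\ref{cor:repair}, if $y$ has a uniformly bounded conditional density given $x$, the conditional coverage at $\tilde\lambda$ tends to $1-\alpha$ in probability.
\end{corollary}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{More preliminaries}

Below, ``with high probability'' means with probability tending to one, and $C$ denotes a constant independent of $n$ that may change from line to line. We start with a block form of the classical leaving-out-one lemma \citep{wahba}.

\begin{lemma}\label{lem:delete}
For $U\subseteq S\subseteq[n]$ and $\lambda\ge0$,
\begin{equation}\label{eq:delete}
w^S_\lambda(x)=w^U_\lambda(x)+\sum_{j\in S\setminus U}w^S_{\lambda,j}(x)\{\delta_j-w^U_\lambda(x_j)\}.
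\end{equation}
Moreover, $\sum_{i=1}^n\{y_i-\hat f_\lambda(x_i)\}^2\le n\,\CV(\lambda)$.
\end{lemma}

\begin{proof}
By continuity we may assume $\lambda>0$. Take the rows indexed by $U$ in the equation $(K_S+\lambda)w^S_\lambda(x)=(k(x_i,x))_{i\in S}$ and multiply by $(K_U+\lambda)^{-1}$. This gives the coordinates of \eqref{eq:delete} in $U$, and the other coordinates agree trivially.

Now take $S=[n]$, $U=[n]\setminus\{i\}$ and $x=x_i$, and multiply by $Y$. We obtain $y_i-\hat f_\lambda(x_i)=\{1-w_{\lambda,i}(x_i)\}r_i(\lambda)$. The number $w_{\lambda,i}(x_i)$ is a diagonal entry of $(K_{[n]}+\lambda)^{-1}K_{[n]}$, so it lies in $[0,1]$.
\end{proof}

\subsection{The features}

The sequence $\zeta_m=(1+\log m)/m$ decreases from $1$ to $0$. Divide the cube according to the first coordinate into the cells
\begin{equation*}
C_m=\{x\in[0,1]^d:\zeta_{m+1}<x^{(1)}<\zeta_m\}\qquad(m\ge1).
\end{equation*}
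Almost every $x$ lies in exactly one cell, whose index we denote by $m(x)$. Let $\psi_m:[0,1]^d\to[0,1]$ be smooth with $\{\psi_m>0\}=C_m$. Let $\omega_1,\omega_2,\dots$ be distinct and dense in $[-1,0]^d$. For numbers $\ep_j\in(0,1]$ and $s_j>0$ chosen below, define
\begin{gather}
\phi_j(x)=e^{\ang{\omega_j,x}}\Big\{\sum_{m\le j/2}\psi_m(x)+\ep_j^2\sum_{j/2<m<j}\psi_m(x)+\ep_j\psi_j(x)\Big\},\label{eq:features}\\
k(x,x')=\sum_{j\ge1}s_j^2\phi_j(x)\phi_j(x').\label{eq:kernel}
\end{gather}
Thus $0\le\phi_j\le1$. The feature $\phi_j$ is positive on $C_m$ for $m\le j$ and vanishes on $C_m$ for $m>j$. We write $\phi_j^0$ for \eqref{eq:features} with $\ep_j=0$, and $\Phi_{S,A}=(\phi_j(x_i))_{i\in S,j\in A}$.

Let $n\ge4$. Call an input $x_i$ \emph{common} if $m(x_i)\le n$ and \emph{rare} otherwise. Let $\caO$ be the set of indices of the common inputs, and $p=\abs{\caO}$. List the rare inputs as $z_1,z_2,\dots$ in increasing order of their cell indices $J_1,J_2,\dots$, and denote their labels by $v_1,v_2,\dots$. Let $q$ be the number of $l$ with $J_l\le2n$.

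We call the design $(x_1,\dots,x_n)$ \emph{regular} if the following three conditions hold.
\begin{enumerate}
\item[(R1)] $p\ge n/2$, and the sorted cell indices of the common inputs satisfy $m_{(i)}\le\max(1,i-1)$ for $i\in[p]$.
\item[(R2)] The indices $J_l$ are distinct.
\item[(R3)] The square matrices $\Phi_{\caO,[p]}$, $\Phi_{\caO\setminus\{i\},[p-1]}$ for $i\in\caO$, and $(\Phi_{\caO,[p-1]},\phi^0_j[\caO])$ for $j>n$, are invertible.
\end{enumerate}
Regularity involves only $\ep_1,\dots,\ep_n$.

\begin{lemma}\label{lem:regular}
Under Assumption~\ref{as:inputs}, for any choice of the $\ep_j$, the design is regular with high probability. Also $q\to\infty$ in probability, and $\mu\{m(x)>n\}=O(n^{-1}\log n)$.
\end{lemma}

\begin{proof}
We have $\mu\{m(x)\ge m\}\le C\zeta_m$, $\mu(C_m)\le Cm^{-2}\log(m+1)$ and $\mu(C_1)>0$. The law of large numbers and first moment bounds show that, with high probability:
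\begin{itemize}
\item more than $n/\log n+1$ inputs lie in $C_1$;
\item at most $\sqrt n-1$ inputs have $m(x_i)>n/\log n$, since the expected number is $O(\log^2n)$;
\item no input has $n-\sqrt n<m(x_i)\le n$, since the expected number is $O(n^{-1/2}\log n)$;
\item no two rare inputs share a cell, since the expected number of such pairs is $O(n^{-1}\log^2n)$.
\end{itemize}
This gives (R2) and $p\ge n/2$. For $i\le n/\log n+1$ we have $m_{(i)}=1$. For larger $i\le n-\sqrt n+1$ we have $m_{(i)}\le n/\log n\le i-1$. For the remaining $i\le p$ we have $m_{(i)}\le n-\sqrt n\le i-1$. So (R1) holds.

Next, (R1) implies (R3) almost surely. Fix the cells of the inputs. Each determinant in (R3) equals $\prod_i\psi_{m(x_i)}(x_i)>0$ times a linear combination of the functions $\exp(\sum_i\ang{\omega_{\pi(i)},x_i})$, where $\pi$ runs over the bijections from rows to columns. These functions are analytic and linearly independent. The determinant is therefore non-zero almost everywhere, provided that some $\pi$ selects only positive entries.

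For the first matrix, match the sorted inputs with the columns in order. The same matching works for the second, because after a deletion the $i$th smallest cell index is at most $m_{(i+1)}\le i$. For the third, match an input in $C_1$ with the last column, and treat the rest as for the second.

Finally, $q$ is binomial with mean at least $C^{-1}n(\zeta_{n+1}-\zeta_{2n+1})$, which tends to infinity.
\end{proof}

For a regular design, let $u\in\R^\caO$ be a unit vector orthogonal to the columns of $\Phi_{\caO,[p-1]}$. By (R3), $u$ is unique up to sign, all its entries are non-zero, and $u^\T\phi_j^0[\caO]\ne0$ for $j>n$. Define recursively
\begin{equation}\label{eq:lagrange}
g_l=\frac{\phi_{J_l}-\sum_{h<l}\phi_{J_l}(z_h)g_h}{\phi_{J_l}(z_l)},\qquad c_l=u^\T g_l[\caO].
\end{equation}
By induction, $g_l$ equals one at $z_l$ and zero at the other rare inputs. Also, $g_1,\dots,g_l$ span the same space as $\phi_{J_1},\dots,\phi_{J_l}$. We call a regular design \emph{separated} if, for every $l\le q$,
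\begin{equation}\label{eq:separated}
\abs{c_l}\ge n^2\Big(1+\sum_{h<l}\abs{c_h}\Big)
\qquad\text{and}\qquad
\phi_{J_l}(z_h)\le n^{-3}\phi_{J_l}(z_l)\quad(h<l).
\end{equation}

\begin{lemma}\label{lem:separated}
The $\ep_j$ can be chosen so that, for every $\mu$ satisfying Assumption~\ref{as:inputs}, the design is separated with high probability.
\end{lemma}

\begin{proof}
Suppose that $\ep_1,\dots,\ep_{j-1}$ have been chosen. Take $n<j\le2n$ and a regular design of size $n$ with $J_l=j$ for some $l$. Then $u$ and $c_1,\dots,c_{l-1}$ are already determined.

For $h<l$ we have $j/2\le n<J_h<j$, so $\phi_j(z_h)\le\ep_j^2$. On the other hand, $\phi_j(z_l)$ is a fixed positive multiple of $\ep_j$. As $\ep_j\to0$, \eqref{eq:lagrange} gives $c_l\phi_j(z_l)\to u^\T\phi_j^0[\caO]\ne0$, so $\abs{c_l}\to\infty$. Thus \eqref{eq:separated} holds at $l$ once $\ep_j$ is small enough.

By dominated convergence, we can fix $\ep_j$ so that, for each of these finitely many $n$, the regular designs that violate \eqref{eq:separated} at an index with $J_l=j$ have Lebesgue measure at most $j^{-j}$. Later choices do not affect this property. For each $n$, the regular designs that are not separated then have Lebesgue measure at most $n^{1-n}$. Their probability is at most $C^nn^{1-n}\to0$.
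\end{proof}

\subsection{The scales}

Fix the $\ep_j$ as in Lemma~\ref{lem:separated}. For a separated design and $S=[n]$ or $S=[n]\setminus\{i\}$, put
\begin{equation*}
A(S)=\{1,\dots,\abs{S\cap\caO}\}\cup\{m(x_j):j\in S\setminus\caO\}.
\end{equation*}
The matrix $\Phi_{S,A(S)}$ is block triangular. Its common block is invertible by (R3), and its rare block is triangular with a positive diagonal. So it is invertible.

By the same structure, for $j\notin A(S)$ the columns $\phi_a[S]$ with $a\in A(S)$ and $a<j$ span all vectors that vanish at the rare inputs with $J_l>j$. In particular, $\phi_j[S]$ lies in their span. Thus $A(S)$ is a greedy basis in the sense of Lemma~\ref{lem:graded}.

Let $H\ge1$ be the smallest such number that bounds all $n+1$ norms $\norm{\Phi_{S,A(S)}^{-1}}$. Let $T\ge2$ be the smallest such number that bounds $t+1/t$ on all the intervals
\begin{equation*}
\mathcal T_l=\big[\phi_{J_l}(z_l)^2,\ n^3\abs{c_l}\big]\qquad(l\le q).
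\end{equation*}
Both are finite measurable functions of the design, and neither involves the $s_j$. Hence there is a number $\eta_n\in(0,1]$ such that the separated designs violating
\begin{equation}\label{eq:admissible}
8(nH)^4T\eta_n^2\le n^{-2}
\end{equation}
have Lebesgue measure at most $n^{-n}$. We call a separated design \emph{admissible} if it satisfies \eqref{eq:admissible}. Finally, set $s_1=1$ and
\begin{equation*}
s_j=\min\Big\{s_{j-1}\min_{4\le n\le2j}\eta_n,\ \frac{2^{-j}}{1+\norm{\phi_j}_{C^j}}\Big\}\qquad(j\ge2).
\end{equation*}
This completes the definition of the kernel.

For $l\le q$ and $t>0$, define the \emph{ideal fit} on $S$ to be the function $f=\sum_{a\in A(S),\,a\le J_l}\theta_a\phi_a$ that minimizes
\begin{equation}\label{eq:ideal}
\sum_{j\in S}\{y_j-f(x_j)\}^2+t\theta_{J_l}^2.
\end{equation}
The penalty is absent if $J_l\notin A(S)$.

\begin{lemma}\label{lem:kernel}
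The kernel \eqref{eq:kernel} is $C^\infty$, and its RKHS is dense in $L^2([0,1]^d)$. Under Assumption~\ref{as:inputs}, the design is admissible with high probability. If it is admissible and $\norm{Y}\le n$, then the following hold in the supremum norm.
\begin{enumerate}
\item[(i)] For every $\lambda\ge0$, $\hat f_\lambda$ is within $1/n$ of $\spn\{\phi_a:a\in A([n])\}$.
\item[(ii)] For $l\le q$, $t\in\mathcal T_l$ and $\lambda=ts_{J_l}^2$, each $\hat f_\lambda^{-i}$ is within $1/n$ of the ideal fit on $[n]\setminus\{i\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The series \eqref{eq:kernel} converges uniformly together with all its derivatives, and each $\phi_j$ belongs to $\caH$.

Suppose that $f\in L^2([0,1]^d)$ is orthogonal to all $\phi_j$, and put $\Psi=\sum_m\psi_m$. For any $\omega\in[-1,0]^d$, a subsequence of $(\phi_j)$ converges boundedly to $e^{\ang{\omega,\cdot}}\Psi$. So the analytic function $\omega\mapsto\int f\Psi e^{\ang{\omega,\cdot}}$ vanishes identically, and $f\Psi$ is orthogonal to all polynomials. Since $\Psi>0$ almost everywhere, $f=0$.

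The probability of a separated design that is not admissible is at most $C^nn^{-n}\to0$.

For (i) and (ii), apply Lemma~\ref{lem:graded} with $j_0=\lceil n/2\rceil$ and $\eta=\eta_n$. We have $s_j\le\eta_ns_{j-1}$ for $j\ge j_0$ by construction, $[j_0-1]\subseteq A(S)$ by (R1), and $\eta_n\le1/(2nH)$ by \eqref{eq:admissible}. Both error bounds of that lemma are at most $1/n$, again by \eqref{eq:admissible}. They bound the supremum norm because $\abs{\phi_j}\le1$.
\end{proof}

\subsection{A common zero of the residuals}

\begin{lemma}\label{lem:zero}
Under Assumptions~\ref{as:inputs} and~\ref{as:noise}, $\inf_{\lambda>0}\CV(\lambda)=O_P(n^{-1}\log n)$.
\end{lemma}

\begin{proof}
Condition on an admissible design, and put
\begin{equation*}
G_l=u^\T Y_\caO-\sum_{h\le l}c_hv_h\qquad(0\le l\le q).
\end{equation*}

\emph{The ideal residuals.}
Fix $l\le q$ and $t>0$, and let $\tau=\phi_{J_l}(z_l)^2/\{\phi_{J_l}(z_l)^2+t\}$. Let $r_i^\circ$ be the residual at $x_i$ of the ideal fit on $S=[n]\setminus\{i\}$.

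The first $\abs{S\cap\caO}$ features vanish at the rare inputs and can match any values at the retained common inputs. So the ideal fit interpolates the retained common points. Let $F$ be its remaining part, a combination of the retained $\phi_{J_h}$ with $h\le l$. By triangularity, minimizing \eqref{eq:ideal} gives $F(z_h)=v_h$ for each retained $h<l$, and $F(z_l)=\tau v_l$ if $z_l$ is retained.

If $i\in\caO$, then $F=\sum_{h<l}v_hg_h+\tau v_lg_l$. The vector of residuals on $\caO$ is $r_i^\circ\delta_i$. Taking its inner product with $u$ eliminates the first $p-1$ features and gives
\begin{equation}\label{eq:rankone}
u_ir_i^\circ=G_{l-1}-\tau c_lv_l\qquad(i\in\caO).
\end{equation}

Now let $x_i$ be rare, and suppose that $\norm{Y}\le n$. Let $\beta$ be the largest of the numbers $\abs{\theta_{J_h}}\phi_{J_h}(z_h)$ over the retained $h\le l$, or zero if there are none. The bound $\abs{F(z_h)}\le n$ and the second part of \eqref{eq:separated} give $\beta\le n+n^{-2}\beta$, so $\beta\le2n$. The feature $\phi_{m(x_i)}$ does not occur in $F$. Therefore \eqref{eq:separated} also gives $\abs{F(x_i)}\le n^{-2}\beta$, and
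\begin{equation}\label{eq:rare}
\abs{r_i^\circ}\le\abs{y_i}+2/n\qquad(i\notin\caO).
\end{equation}

\emph{The choice of $l$ and $t$.}
Given the design, the labels are independent. Consider three events.
\begin{itemize}
\item $\norm{Y}\le n$. This fails with probability at most $1/(\nu n)$.
\item $\abs{G_{l-1}}\ge n^{-2}$ for all $l\le q$. Some entry of $u$ has modulus at least $n^{-1/2}$, so each $G_{l-1}$ has a density bounded by $\sqrt n/\nu$. The event fails with probability at most $2/(\nu\sqrt n)$.
\item For some $l\le q$, both $\abs{v_l}>\nu$ and $c_lv_lG_{l-1}>0$. Given $Y_\caO,v_1,\dots,v_{l-1}$, the index $l$ succeeds with probability at least $\nu$. The event fails with probability at most $(1-\nu)^q$.
\end{itemize}
Since $q\to\infty$, all three hold with high probability. Take a successful $l$ and set $\tau=G_{l-1}/(c_lv_l)$. By \eqref{eq:separated},
\begin{equation*}
\abs{G_{l-1}}\le n\Big(1+\sum_{h<l}\abs{c_h}\Big)\le\frac{\abs{c_l}}{n}.
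\end{equation*}
Thus $1/(n^3\abs{c_l})\le\tau\le1/(\nu n)\le1/2$ for large $n$. The corresponding penalty $t=\phi_{J_l}(z_l)^2(1-\tau)/\tau$ lies in $\mathcal T_l$.

With this choice, all residuals in \eqref{eq:rankone} vanish. Lemma~\ref{lem:kernel}(ii) and \eqref{eq:rare} give
\begin{equation*}
n\,\CV(ts_{J_l}^2)\le\frac1n+\sum_{i\notin\caO}\Big(\abs{y_i}+\frac3n\Big)^2.
\end{equation*}
The right-hand side has expectation $O(\log n)$ by Lemma~\ref{lem:regular} and Assumption~\ref{as:noise}.
\end{proof}

\subsection{Near-interpolation}

In this subsection $\rho$ may depend on $n$. Put $N=\lceil(\log n)^{3/2}\rceil$ and $R=\sqrt n/\log^2n$. Let $x_{n+1},\dots,x_{n+N}$ be independent test inputs drawn from $\mu$.

\begin{lemma}\label{lem:near}
Suppose that the conditional density of $y$ given $x$ is bounded by a constant $D$. Let $V$ be a linear space of functions that depends measurably and symmetrically on $x_1,\dots,x_{n+N}$, with $\dim V\le n+o_P(N)$. Let $\hat f$ be computed from the training sample. Let $\mathcal E$ be the event that $\hat f$ is within $1/n$ of some $g\in V$ in the supremum norm and that $\sum_{i\le n}\{y_i-\hat f(x_i)\}^2\le(\log n)^{5/4}$. Then, for every $\gamma\in(0,1)$,
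\begin{equation*}
P\big(\mathcal E,\ \mu\{\abs{\hat f-f^*}\le R\}>\gamma\big)\to0.
\end{equation*}
\end{lemma}

\begin{proof}
Consider the vectors in $\R^{n+N}$ that are orthogonal to $(g(x_i))_{i\le n+N}$ for all $g\in V$. With high probability they form a space of dimension at least $N'=\lceil(1-\gamma/4)N\rceil$. In that case, let $\mathcal N$ be a uniformly random $N'$-dimensional subspace of it, drawn independently of the labels given the inputs. Otherwise put $\mathcal N=\{0\}$.

Let $\Pi$ be the orthogonal projection onto $\mathcal N$, and put $\chi^2=\sum_{i>n}\Pi_{ii}$. The diagonal of $\Pi$ is exchangeable and has sum at most $N$. Hence $E\chi^2\le N^2/n$, and
\begin{equation}\label{eq:chi}
\chi(R+1)=o_P(1).
\end{equation}

Suppose that $\dim\mathcal N=N'$, and let $B$ be a set of at least $\gamma N/2$ test indices. The vectors in $\mathcal N$ that vanish at the test indices outside $B$ form a space of dimension at least $h=\lceil\gamma N/4\rceil$. Choose $h$ orthonormal vectors in this space, without using the labels, as the columns of a matrix. Let $\Omega_B$ and $\Omega_B'$ be its training rows and its test rows, so that $\norm{\Omega_B'}\le\chi$. Put
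\begin{equation*}
Z_B=\Omega_B^\T Y+(\Omega_B')^\T\big(f^*(x_i)\big)_{i>n}.
\end{equation*}

If $\chi^2\le1/2$, then $\Omega_B^\T\Omega_B\succeq I/2$. By Lemma~\ref{lem:rv}, the density of $Z_B$ given the inputs and $\mathcal N$ is then at most $(CD)^h$. A ball of radius $r$ in $\R^h$ has volume at most $(Cr/\sqrt h)^h$. So the conditional probability that $\norm{Z_B}\le\ep\sqrt N$ is at most $(CD\ep/\sqrt\gamma)^h$. For a small enough constant $\ep=\ep(\gamma,D)>0$, this is at most $4^{-N}$. A union bound over at most $2^N$ sets shows that, with high probability,
\begin{equation}\label{eq:large}
\norm{Z_B}>\ep\sqrt N\quad\text{for all such }B.
\end{equation}

Now suppose that $\mathcal E$ holds and that $\mu\{\abs{\hat f-f^*}\le R\}>\gamma$. The test inputs are independent of $\hat f$. Hence, outside an event of vanishing probability, the set $B$ of test indices with $\abs{\hat f(x_i)-f^*(x_i)}\le R$ has size at least $\gamma N/2$. The evaluation vector of $g$ is orthogonal to $\mathcal N$, and $\Omega_B'$ vanishes outside the rows in $B$. Therefore
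\begin{equation*}
\norm{Z_B}\le\norm{Y-(g(x_i))_{i\le n}}+\chi(R+1)\sqrt N\le(\log n)^{5/8}+1+\chi(R+1)\sqrt N.
\end{equation*}
By \eqref{eq:chi} this is $o_P(\sqrt N)$, which is incompatible with \eqref{eq:large}.
\end{proof}

\subsection{Final proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the kernel \eqref{eq:kernel}. Its smoothness and the density of its RKHS are given by Lemma~\ref{lem:kernel}. Lemma~\ref{lem:zero} gives $n\,\CV(\hat\lambda)=O_P(\log n)$. By Lemma~\ref{lem:delete}, the residual sum of squares of $\hat f_{\hat\lambda}$ is also $O_P(\log n)$. Let
\begin{equation*}
V=\spn\big(\{\phi_j:j\le n\}\cup\{\phi_{m(x_i)}:i\le n+N\}\big).
\end{equation*}
This space is symmetric in the $n+N$ inputs, and its dimension is at most $n+O_P(\log n)$ by Lemma~\ref{lem:regular}. By Lemma~\ref{lem:kernel}(i), $\hat f_{\hat\lambda}$ is within $1/n$ of $V$ with high probability. Thus $P(\mathcal E)\to1$ in Lemma~\ref{lem:near}, and that lemma completes the proof.
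\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
To obtain uniformity, we allow the input space, kernel, distribution and selection rule to depend on $n$. All statements are made on the event $\{\tilde\lambda\in\Lambda_n,\ \CV(\tilde\lambda)\le B\}$, and quantities without a subscript $\lambda$ are evaluated at $\tilde\lambda$.

Put $\ell=\log n$, and now let $N=\lceil\ell^{5/4}\rceil$. Draw a uniformly random $N$-subset $I$ of $[n]$, independently of the data, and let $U=[n]\setminus I$.

\emph{Step 1: the deleted points.}
Given the sample, $E\norm{r_I}^2\le NB$. The probability that $I$ contains a row with $\norm{W_i}^2>n$ is at most $N\ell^{-3}\to0$. The squared norms of the other rows sum to at most $n^2\ell^{-3}$. An index lies in $I$ with probability $N/n$, and two distinct indices do so with probability at most $N^2/n^2$. Since $W$ has zero diagonal,
\begin{equation*}
\sum_{i\in I}\norm{W_i}^2=O_P(Nn\ell^{-3}),\qquad
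\norm{W_{II}}_F^2=O_P(N^2\ell^{-3})=o_P(1).
\end{equation*}
Let $Q$ be the matrix with rows $Q_i=\delta_i-w^U(x_i)$ for $i\in I$. The vector $\bar r=QY$ contains the residuals of $\hat f^U$ on $I$. Identity \eqref{eq:delete}, with $S=[n]\setminus\{i\}$ and $x=x_i$, reads
\begin{equation*}
Q_i-\sum_{j\in I}W_{ij}Q_j=\delta_i-W_i.
\end{equation*}
Multiplying by $Y$ gives $\bar r-W_{II}\bar r=r_I$. Since $\norm{W_{II}}=o_P(1)$, we conclude that
\begin{equation}\label{eq:block}
\norm{\bar r-r_I}=o_P(\sqrt N),\qquad
\norm{\bar r}=O_P(\sqrt N),\qquad
\norm{Q}_F^2=O_P(Nn\ell^{-3}).
\end{equation}

\emph{Step 2: validation along the whole path.}
Put $M^2=n\ell^{-11/4}$. Condition on $I$ and on the observations in $U$. The observations in $I$ are then i.i.d.\ from $\rho$. Consider the sets
\begin{equation*}
\{(x,y):y-\hat f^U_\lambda(x)\le t\},\qquad\{(x,y):\norm{w_\lambda^U(x)}>M\}\qquad(\lambda\ge0,\ t\in\R).
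\end{equation*}
The second family is nested, by monotonicity in $\lambda$. For the first, the residuals at any $N$ points are rational functions of $\lambda>0$, with a common positive denominator and numerators of degree at most $n$. Two of them either coincide identically or agree at no more than $n$ values of $\lambda$. So they are ordered in at most $nN^2+2$ ways, and the family cuts out at most $(N+1)(nN^2+2)$ subsets.

Since $N/\log n\to\infty$, Lemma~\ref{lem:vc} shows that empirical frequencies on $I$ and probabilities differ by $o_P(1)$, uniformly over both families. In particular this holds at $\tilde\lambda$, with two consequences. First, the empirical law of $\bar r$ is within $o_P(1)$ of the conditional law of $y-\hat f^U(x)$ in L\'evy distance. Second, since $\norm{w^U(x_i)}\le\norm{Q_i}$,
\begin{equation}\label{eq:testweights}
\mu\{x:\norm{w^U(x)}>M\}\le\frac{\norm{Q}_F^2}{NM^2}+o_P(1)=o_P(1).
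\end{equation}

\emph{Step 3: restoring the deleted points.}
Let $x\sim\mu$ be a fresh input, and let $w_I(x)$ be the restriction of $w(x)$ to $I$. The set $I$ is independent of the sample and of $x$, so $\norm{w_I(x)}=O_P(\sqrt{N/n})\norm{w(x)}$. By \eqref{eq:delete} and \eqref{eq:block},
\begin{equation*}
\norm{w(x)-w^U(x)}\le\norm{w_I(x)}\,\norm{Q}_F=O_P(N\ell^{-3/2})\norm{w(x)}=o_P(1)\norm{w(x)}.
\end{equation*}
Together with \eqref{eq:testweights}, this gives $\norm{w(x)}\le2M$ with high probability. Using \eqref{eq:delete} again,
\begin{equation*}
\abs{\hat f(x)-\hat f^U(x)}=\abs{w_I(x)^\T\bar r}=O_P(NM/\sqrt n)=O_P(\ell^{-1/8}).
\end{equation*}
By Markov's inequality, the conditional laws of $y-\hat f(x)$ and $y-\hat f^U(x)$ are within $o_P(1)$ in L\'evy distance.

\emph{Step 4: conclusion.}
By \eqref{eq:block}, the empirical laws of $\bar r$ and $r_I$ are within $o_P(1)$ in L\'evy distance. Since $N^2/n\to0$, the set $I$ can be coupled to agree with $N$ independent uniform indices with high probability. Lemma~\ref{lem:vc} for half-lines then shows that the empirical law of $r_I$ is within $o_P(1)$ of $\hat F$. The triangle inequality gives $d_L(F,\hat F)=o_P(1)$.
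\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:repair}]
Put $\xi=y-f^*(x)$, $\sigma^2(x)=E(\xi^2\mid x)$ and $\lambda_n=n^{3/4}$. By Example~\ref{ex:bounded}, $\lambda_n\in\Lambda_n$ for large $n$. The triangle inequality gives
\begin{equation*}
\CV(\lambda_n)^{1/2}\le\Big(\frac1n\sum_i\xi_i^2\Big)^{1/2}+\Big(\frac1n\sum_i\{\hat f_{\lambda_n}^{-i}(x_i)-f^*(x_i)\}^2\Big)^{1/2}.
\end{equation*}
The law of large numbers and Lemma~\ref{lem:fixed} now give $\CV(\tilde\lambda)\le E\xi^2+o_P(1)$. Theorem~\ref{thm:safe} therefore yields $d_L(F_{\tilde\lambda},\hat F_{\tilde\lambda})=o_P(1)$.

For fixed $M>0$, the function $\min(t^2,M)$ is Lipschitz and constant outside a compact interval. Integration by parts shows that its integrals under two laws differ by at most a constant, depending on $M$, times their L\'evy distance. Hence
\begin{equation}\label{eq:truncated}
\int\min(t^2,M)\dd F_{\tilde\lambda}(t)\le E\xi^2+o_P(1).
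\end{equation}
Define
\begin{equation*}
\Delta_M(x)=\sup_{e\in\R}\Big(\sigma^2(x)+\min(1,e^2)-E\big[\min\{(\xi-e)^2,M\}\mid x\big]\Big)_+.
\end{equation*}
For almost every $x$, the expression under the supremum extends continuously to $e\in[-\infty,\infty]$ and decreases pointwise to zero as $M\to\infty$. Dini's theorem gives $\Delta_M(x)\to0$. Since $\Delta_M(x)\le\sigma^2(x)+1$, also $\int\Delta_M\dd\mu\to0$.

Taking $e=\hat f_{\tilde\lambda}(x)-f^*(x)$ and using \eqref{eq:truncated}, we obtain
\begin{equation*}
\int\min\{1,(\hat f_{\tilde\lambda}-f^*)^2\}\dd\mu\le\int\Delta_M\dd\mu+o_P(1).
\end{equation*}
Letting $M\to\infty$ proves the claim.
\end{proof}

\subsection{Proofs for Section~\ref{sec:app}}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
With probability tending to $1/e$, exactly one input is of the second type in \eqref{eq:linear}. Condition on this event. Let $v$ be the label of that input, and let $\caO$ index the other $n-1$ observations.

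Take as features the coordinates of $x$, with the last one divided by $\eta$. The scales are $s_1=\dots=s_{n-2}=1$ and $s_{n-1}=\eta$. Let $u$ be a unit vector, with a random sign, orthogonal to the first $n-2$ features on $\caO$. It is uniform on the unit sphere of $\R^\caO$. The variables $G=u^\T Y_\caO$, $c=u^\T\phi_{n-1}[\caO]$ and $v$ are independent standard Gaussians. So the event
\begin{equation*}
1\le c\le2,\qquad1\le v\le2,\qquad\tfrac13\le\tau:=G/(cv)\le\tfrac23
\end{equation*}
has a fixed positive probability. On this event put $t=1/\tau-1\in[1/2,2]$ and $\lambda_0=t\eta^2$.

Consider the ideal leave-one-out fits, which use all features and only the penalty $t\theta_{n-1}^2$. Exactly as in \eqref{eq:rankone},
\begin{equation}\label{eq:linres}
r_i^\circ=(u^\T Y_\caO-\tau cv)/u_i\qquad(i\in\caO),
\end{equation}
and these residuals vanish by the choice of $\tau$. The remaining ideal residual is $v-cG/(c^2+t)$, which is bounded by an absolute constant.

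We now compare the ideal fits with the actual ones. For a square Gaussian matrix, the distance of a row from the span of the other rows is distributed as $\abs{N(0,1)}$. The squared Frobenius norm of the inverse is the sum of the inverse squared distances. By a union bound, with high probability all such distances exceed $n^{-3}$ in the matrices $\Phi_{\caO,[n-1]}$ and $\Phi_{\caO\setminus\{i\},[n-2]}$ for $i\in\caO$. Their inverses then have norm at most $n^{7/2}$.

With high probability, $Y$ and all feature columns also have norm at most $n$. Block inversion then bounds the inverse of every leave-one-out feature matrix by $n^5$. Divide the features by $n$ and multiply the scales by $n$. Lemma~\ref{lem:graded}(b) applies with $H=n^6$, $j_0=J=n-1$, and $t/n^2$ in place of $t$. It bounds the error in each residual by
\begin{equation}\label{eq:linerr}
24n^{30}\eta^2\norm{Y}\le n^{-2}\norm{Y}.
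\end{equation}
Thus $\CV(\lambda_0)\le C/n$, and hence $\CV(\hat\lambda)\le C/n$, with probability bounded away from zero. Lemmas~\ref{lem:delete} and~\ref{lem:near}, with $V$ the space of linear functions and $\gamma=1/2$, prove the first claim.

For the second claim, note that at a fixed $t$ both \eqref{eq:linres} and \eqref{eq:linerr} hold for every label vector. Since $1+\tau^2c^2\le3$, they imply $\norm{W_i(\lambda_0)}^2\le4/u_i^2$ for $i\in\caO$ and large $n$. A coordinate of a uniform unit vector satisfies $P(nu_i^2\le s)\le C\sqrt s$ for all $s>0$. Therefore, on the same event,
\begin{equation*}
\frac1n\sum_{i=1}^n\min\Big\{1,\frac{\norm{W_i(\lambda_0)}^2}{n\log^7n}\Big\}=O_P\{(\log n)^{-7/2}\}.
\end{equation*}
So, with probability bounded away from zero, $\lambda_0$ lies in the enlarged safe set and $\CV(\lambda_0)\le C/n$. Then $\hat F_{\lambda_0}$ is within $o(1)$ of the point mass at zero, whereas $F_{\lambda_0}$ has a density bounded by one. Their L\'evy distance is bounded away from zero.
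\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jack}]
At least $\alpha n$ residuals have modulus at least $\hat q_\lambda$, so $\hat q_\lambda^2\le\CV(\lambda)/\alpha$. In the setting of Theorem~\ref{thm:main}, we thus have $\hat q_{\hat\lambda}\to0$ and $\abs{y-\hat f_{\hat\lambda}(x)}\to\infty$ in probability. This proves the first claim.

For the second, let $D$ bound the conditional density of $y$. Then $F_{\tilde\lambda}$ is $D$-Lipschitz, and the proof of Corollary~\ref{cor:repair} gives
\begin{equation*}
\sup_t\abs{F_{\tilde\lambda}(t)-\hat F_{\tilde\lambda}(t)}\le(1+D)\,d_L(F_{\tilde\lambda},\hat F_{\tilde\lambda})=o_P(1).
\end{equation*}
The empirical mass of $[-\hat q_{\tilde\lambda},\hat q_{\tilde\lambda}]$ is at least $1-\alpha$, and that of its interior is at most $1-\alpha$. Both are within $o_P(1)$ of the conditional coverage.
\end{proof}

\section{Auxiliary results}

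\subsection*{Ridge regression with separated scales}

Let $\Phi$ be a matrix with at most $n$ rows, entries in $[-1,1]$, and finitely or countably many columns $\Phi_j$. We call a set $A$ of column indices a \emph{greedy basis} if $\Phi_A$ is square and invertible, and each $\Phi_j$ with $j\notin A$ lies in $\spn\{\Phi_a:a\in A,\ a<j\}$.

For positive, non-increasing, square-summable scales $s_j$, put $K=\sum_js_j^2\Phi_j\Phi_j^\T$. The ridge coefficients for a label vector $Y$ are
\begin{equation}\label{eq:theta}
\theta_j=s_j^2\Phi_j^\T(K+\lambda)^{-1}Y.
\end{equation}

\begin{lemma}\label{lem:graded}
Let $A$ be a greedy basis containing $[j_0-1]$, where $j_0\ge2$. Let $H\ge\max(1,\norm{\Phi_A^{-1}})$ and $\eta\le1/(2nH)$. Suppose that $s_j\le\eta s_{j-1}$ for all $j\ge j_0$.
\begin{enumerate}
\item[(a)] For every $\lambda\ge0$, we have $\norm{\theta_A}\le2H\norm{Y}$ and $\sum_{j\notin A}\abs{\theta_j}\le4n^{3/2}H^2\eta^2\norm{Y}$.
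\item[(b)] Let $\lambda=ts_J^2$ with $J\ge j_0$ and $t>0$. Let $\theta^\circ$ minimize $\norm{Y-\Phi\vartheta}^2+t\vartheta_J^2$ among the vectors $\vartheta$ supported on $A'=A\cap[J]$. Then
\begin{equation*}
\sum_j\abs{\theta_j-\theta_j^\circ}\le8(nH)^4(t+1/t)\eta^2\norm{Y}.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $K$ is invertible. Both $\Phi\theta=K(K+\lambda)^{-1}Y$ and $e=Y-\Phi\theta$ have norm at most $\norm{Y}$.

(a) For $j\notin A$, write $\Phi_j=\sum_{a\in A,\,a<j}b_{ja}\Phi_a$, where $\norm{b_j}\le H\sqrt n$. By \eqref{eq:theta},
\begin{equation*}
\theta_j=\sum_{a\in A,\,a<j}b_{ja}(s_j/s_a)^2\theta_a.
\end{equation*}
Let $a(j)$ be the largest element of $A$ below $j$. The indices in $(a(j),j]$ are not in $A$, so they are at least $j_0$. Hence $\abs{\theta_j}\le H\sqrt n\,\eta^{2(j-a(j))}\norm{\theta_A}$. Summing at most $n$ geometric series gives
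\begin{equation*}
\sum_{j\notin A}\abs{\theta_j}\le2n^{3/2}H\eta^2\norm{\theta_A}.
\end{equation*}
It follows that
\begin{equation*}
\norm{\theta_A}\le H\norm{\Phi_A\theta_A}\le H\norm{Y}+2n^2H^2\eta^2\norm{\theta_A}\le H\norm{Y}+\tfrac12\norm{\theta_A}.
\end{equation*}
The last two displays prove (a).

(b) Put $\Delta=(t+1/t)\eta^2\norm{Y}$. Equation \eqref{eq:theta} gives $\Phi_j^\T e=(\lambda/s_j^2)\theta_j$. For $a\in A$ with $a>J$, this implies $\abs{\theta_a}\le\eta^2\sqrt n\norm{Y}/t$. Together with (a),
\begin{equation*}
\sum_{j\notin A'}\abs{\theta_j}\le3n^{3/2}H^2\Delta.
\end{equation*}
For $a<J$ we have $\abs{\Phi_a^\T e}\le t\eta^2\abs{\theta_a}$, and $\Phi_J^\T e=t\theta_J$. Let $\Gamma=\Phi_{A'}^\T\Phi_{A'}+t\delta_J\delta_J^\T$, omitting the last term if $J\notin A$. Since $\Gamma\theta^\circ_{A'}=\Phi_{A'}^\T Y$ and $\norm{\Phi_{A'}}\le n$,
\begin{equation*}
\norm{\Gamma(\theta^\circ_{A'}-\theta_{A'})}\le t\eta^2\norm{\theta_A}+n^{3/2}\sum_{j\notin A'}\abs{\theta_j}\le5n^3H^2\Delta.
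\end{equation*}
Finally, $\Gamma\succeq H^{-2}I$, so $\sum_{a\in A'}\abs{\theta_a-\theta_a^\circ}\le5n^{7/2}H^4\Delta$. Adding the coordinates outside $A'$ proves (b).
\end{proof}

\subsection*{Standard facts}

The first fact is the usual consistency of a deterministic ridge parameter; see, e.g., \citep{steinwart}. We include the short argument.

\begin{lemma}\label{lem:fixed}
Suppose that $k(x,x)\le\kappa^2$, that $\caH$ is dense in $L^2$, and that $E(y^2)<\infty$. If $\lambda=n^{3/4}$ and $\abs{S}\in\{n-1,n\}$, then $E\norm{\hat f^S_\lambda-f^*}_{L^2}^2\to0$.
\end{lemma}

\begin{proof}
Put $\bar\lambda=\lambda/\abs{S}$, and let $\bar f$ minimize $E\{y-f(x)\}^2+\bar\lambda\norm{f}_\caH^2$. Since $\bar\lambda\to0$ and $\caH$ is dense, $\bar f\to f^*$ in $L^2$.

The variables $Z_i=\{y_i-\bar f(x_i)\}k(x_i,\cdot)$ have mean $\bar\lambda\bar f$ and satisfy $E\norm{Z_i}_\caH^2\le\kappa^2E(y^2)$. If $\hat\Sigma$ is the empirical covariance operator on $\caH$, then
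\begin{equation*}
\hat f_\lambda^S-\bar f=(\hat\Sigma+\bar\lambda)^{-1}\frac1{\abs{S}}\sum_{i\in S}(Z_i-EZ_i).
\end{equation*}
Hence $E\norm{\hat f_\lambda^S-\bar f}_{L^2}^2\le\kappa^4E(y^2)/(\abs{S}\bar\lambda^2)\to0$.
\end{proof}

\begin{lemma}[{\citealp[Theorem 1.1]{rv}}]\label{lem:rv}
Let $Y\in\R^n$ have independent coordinates with densities bounded by $D$. Then the orthogonal projection of $Y$ onto any fixed $h$-dimensional subspace has a density on that subspace bounded by $(CD)^h$, where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}[{Vapnik--Chervonenkis; \citealp[Theorem 12.5]{dgl}}]\label{lem:vc}
Let $P_N$ be the empirical measure of $N$ independent draws from $P$. If a family $\mathcal A$ of sets cuts out at most $s$ subsets from any $N$ points, then for every $\ep>0$,
\begin{equation*}
\Pr\Big\{\sup_{A\in\mathcal A}\abs{P_N(A)-P(A)}>\ep\Big\}\le8s\,e^{-N\ep^2/32}.
\end{equation*}
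\end{lemma}

\end{document}
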